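\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\lib}{V^{\mathrm{lib}}}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\bf Memoryless Safety-Constrained Policy Transfer\\ with Square-Root Dependence on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how errors in the values of source policies limit safe transfer in reinforcement learning. For Constrained Markov Decision Processes (CMDPs), Feng, Zhang, Bi and Soh bound the Lagrangian loss of generalized policy improvement with successor features. Their bound turns a value error $\epsilon$ into a loss $2\epsilon H$, where $H=1/(1-\gamma)$, and it does not imply that the constraint is met. We add a precomputed, time-dependent offset to the score of each of the $N$ source policies. The resulting policy is still memoryless, and its expected error term is $O(\epsilon\sqrt{H\log N}+\epsilon\log N)$. With $m$ constraints and a Slater margin, a suitable multiplier makes a single such policy exactly feasible. Its reward bound has an error term of order $\epsilon\sqrt{H(m+\log N)}$, up to a logarithm, and does not involve the optimal dual variable of the target. For one constraint, bisection finds the multiplier. Lower bounds for memoryless policies that act on the source values match these rates, and show that stationary ones must lose order $\epsilon H$.
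\end{abstract}

\section{Introduction}

An agent that has solved several tasks should be able to reuse its policies on a new task without becoming unsafe. Successor features (SFs) and generalized policy improvement (GPI) are a standard route to such reuse~\cite{barreto17,barreto18}: the agent evaluates each source policy on the new task and acts greedily on the best value. These values are learned, so they are inexact. The usual guarantee multiplies their error $\epsilon$ by the effective horizon $H=1/(1-\gamma)$. This matters most when safety is required, since the amplified error has to fit inside the safety margin.

Feng, Zhang, Bi and Soh~\cite{feng} extended GPI to Constrained Markov Decision Processes (CMDPs)~\cite{altman} by acting greedily on a Lagrangian. Their main result, \cite[Prop.~1]{feng}, bounds the Lagrangian loss of this policy. It retains the term $2\epsilon H$, depends on an estimate of the optimal dual variable, and does not control reward and constraint separately. The authors ask for a bound with better approximation error and scaling, and for similar guarantees with stochastic policies or continuous actions.

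This paper addresses these questions while keeping the policy memoryless, as in GPI, so that it can take control in any state without a record of the trajectory. The starting point is that value errors accumulate only when the agent changes the source it follows. We perturb the score of each source by a slowly decaying random walk with Gumbel increments. The increments pay for the changes of source, and the size of the walk, of order $\sqrt H$, is paid only once per horizon. We then choose the multiplier as a fixed point for the transferred policy itself. Our contributions are:
\begin{itemize}
\item A constrained GPI theorem whose error term is of order $\epsilon\sqrt{H\log N}$ instead of $\epsilon H$, with no interaction on the target task (Prop.~\ref{p:gpi});
\item Exact feasibility and a reward bound for any number $m$ of constraints, with error of order $\epsilon\sqrt{H(m+\log N)}$ up to a logarithm, and an algorithm for the multiplier when $m=1$ (Props.~\ref{p:safe} and~\ref{p:alg});
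\item Lower bounds showing that the dependence on $H$, $N$ and $m$ is optimal up to that logarithm, and that dependence on time is necessary (Prop.~\ref{p:lower}).
\end{itemize}

\section{Preliminaries}

\mypara{Markov Decision Process (MDP).} The environment has Borel state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $p$, an initial distribution $\mu$ and a discount factor $\gamma\in(0,1)$. All maps are measurable. A policy is \emph{memoryless} if its action distribution at time $t$ depends only on $t$ and $s_t$. It is \emph{stationary} if that distribution depends only on $s_t$.

\mypara{Constrained MDP (CMDP).} A task consists of a reward $f_0(s,a,s')$ and $m\ge1$ utilities $f_1,\dots,f_m$. We call these functions \emph{signals}, and scale those of the target task to $[0,1]$. Their expected discounted returns form vectors $V^\pi(s),Q^\pi(s,a)\in[0,H]^{m+1}$, and $V^\pi(\mu)=\E_{s\sim\mu}V^\pi(s)$. Given thresholds $\tau_k\in[0,H]$, the problem is
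\begin{equation}\label{e:cmdp}
\max_\pi\ V_0^\pi(\mu)\qquad\text{s.t.}\qquad V_k^\pi(\mu)\ge\tau_k,\quad k=1,\dots,m .
\end{equation}
For $\lambda\in\mathbb R_+^m$, the Lagrangian action value is
$L_\lambda^\pi(s,a)=Q_0^\pi(s,a)+\sum_{k\ge1}\lambda_k(Q_k^\pi(s,a)-\tau_k)$.
We write $\pi^*$ and $\lambda^*$ for an optimal policy and an optimal dual variable of \eqref{e:cmdp}. Statements that mention them assume that they exist.

\section{Memoryless policy transfer for CMDPs}

We use the model of~\cite{feng}. All tasks share the dynamics, the thresholds and a feature map $\phi$ with $\|\phi\|\le\phi_{\max}$. The target signals are $f_k=\phi^\top w_k$, and source task $i\in[N]$ has weights $w_k^i$. Each source has a stationary policy $\pi_i$, whose SFs $\psi^{\pi_i}$ give its values on the target: $Q_k^i=(\psi^{\pi_i})^\top w_k$. Here $Q^i$ and $V^i$ abbreviate $Q^{\pi_i}$ and $V^{\pi_i}$.

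For bounds in terms of task distances, we call source $i$ \emph{solved} with multiplier $\lambda^i\ge0$ if $\pi_i$ is feasible for its own task, satisfies complementary slackness with $\lambda^i$, and is optimal from every state for the reward $\phi^\top v^i$. Here
\[
v^i=w_0^i+\sum_{k\ge1}\lambda_k^iw_k^i,\qquad\text{and likewise}\qquad v^*=w_0+\sum_{k\ge1}\lambda_k^*w_k .
\]
Optimality from every state is the property used in the proof of \cite[Prop.~1]{feng}. Our other bounds hold for arbitrary source policies.

Let $\mathcal A_0\subseteq\mathcal A$ be a finite set of candidate actions. We take $\mathcal A_0=\mathcal A$ when $\mathcal A$ is finite; otherwise it may be empty. An \emph{option} $o$ for source $i$ is an action in $\mathcal A_0$ or the symbol $\star$, which means ``draw one action from $\pi_i$''. Thus $Q^i(s,\star)=V^i(s)$.

\begin{assumption}[Approximate values]\label{a:eps}
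The agent can execute the source policies. It knows $\epsilon\in(0,H]$ and estimates $\tilde Q^i_k(s,o)\in[0,H]$ with $|\tilde Q^i_k(s,o)-Q^i_k(s,o)|\le\epsilon$ for all $i,k,s,o$.
\end{assumption}

This assumption is in force throughout. For finite $\mathcal A$, the estimate for $\star$ is obtained by averaging the others over $\pi_i$.\footnote{Access to the source actions is needed to beat $\epsilon H$. Take one state, two actions with rewards $2\epsilon\le1$ and $0$, and one source that plays the better action. The constant $2\epsilon H-\epsilon$ estimates both action values to within $\epsilon$. A rule that sees only this constant loses at least $\epsilon H$ under one of the two labelings of the actions.}

\subsection{Generalized policy improvement with offsets}

For $m=1$, finite $\mathcal A$ and solved sources, \cite[Prop.~1]{feng} concerns the policy $\pi(s)\in\argmax_a\max_i\{\tilde Q_0^i(s,a)+\tilde\lambda\tilde Q_1^i(s,a)\}$. It states that
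\begin{align}
L_{\lambda^*}^{\pi^*}(s,a)-L_{\tilde\lambda}^{\pi}(s,a)
&\le\min_i\Big\{2H\phi_{\max}\big(\|w_0-w_0^i\|+\|\lambda^*w_1-\lambda^iw_1^i\|\big)+2\tau_1|\lambda^*-\lambda^i|\Big\}\notag\\
&\quad+2H|\lambda^*-\tilde\lambda|+(1+\tilde\lambda)\,2\epsilon H.\label{e:old}
\end{align}

To define our policy, represent a multiplier $\lambda$ by the point $\theta=(1,\lambda)/(1+\|\lambda\|_1)$ of the probability simplex $\Theta\subset\mathbb R^{m+1}$. We also allow $\theta_0=0$. Let $G_{t,i}$ be independent standard Gumbel variables, shifted to have mean zero. The \emph{schedule} $b$ is
\begin{equation}\label{e:schedule}
b_{-1,i}=0,\qquad b_{t,i}=\gamma b_{t-1,i}+G_{t,i}\qquad(t\ge0,\ i\in[N]).
\end{equation}
Its law depends only on $N$ and $\gamma$. It is drawn once, before deployment, and reused in every episode. At time $t$, the policy $\pi_{\theta,b}$ draws a fresh $\zeta_t$ uniformly from $[0,\rho]^{m+1}$, where $\rho=\epsilon/((m+1)H^2)$, and executes
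\begin{equation}\label{e:rule}
(I_t,o_t)\in\argmax_{i,o}\Big\{(\theta+\zeta_t)^\top\tilde Q^i(s_t,o)-2\epsilon\ind{o\ne\star}+2\epsilon\, b_{t,i}\Big\}.
\end{equation}
Ties are broken in a fixed order. The second term lets the agent depart from a source's own action only when the gain is certain. The small dither $\zeta_t$ makes the policy continuous in $\theta$. For each fixed $b$, this is a memoryless stochastic policy with the same order of cost per step as GPI.

Let $V^{\theta,t}(s)$ be the value vector of $\pi_{\theta,b}$ when it starts in $s$ at time $t$. For a state distribution $\nu$, define the \emph{improvement gap}
\[
\Gamma_t(\theta,\nu)=\E_{s\sim\nu}\Big[\max_{i,o}\theta^\top Q^i(s,o)-\theta^\top V^{\theta,t}(s)\Big].
\]
The gap is a function of $b$. For ordinary GPI, the known bound on it is $2\epsilon H$~\cite{barreto17}.

\begin{proposition}\label{p:gpi}
For every $\theta\in\Theta$, every $t\ge0$ and every $\nu$,
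\begin{equation}\label{e:gap}
\E_b\,\Gamma_t(\theta,\nu)\le\err_0:=\epsilon\big(5+6\sqrt{H\log N}+4\log N\big).
\end{equation}
If the sources are solved, $\tilde\lambda\in\mathbb R_+^m$ is arbitrary and $\theta$ represents $\tilde\lambda$, then for all $s$ and $a$,
\begin{equation}\label{e:new}
L_{\lambda^*}^{\pi^*}(s,a)-\E_bL_{\tilde\lambda}^{\pi_{\theta,b}}(s,a)
\le2H\phi_{\max}\min_i\|v^*-v^i\|+H\|\lambda^*-\tilde\lambda\|_1+(1+\|\tilde\lambda\|_1)\,\err_0 .
\end{equation}
\end{proposition}

All proofs are in the Appendix. The first two terms of \eqref{e:new} are no larger than their counterparts in \eqref{e:old}, and $2\epsilon H$ has become $\err_0$. For $\gamma=0.99$ and $N=4$, as in the SafetyGym experiment of~\cite{feng}, this term falls from $200\epsilon$ to less than $82\epsilon$. For fixed $N$, the ratio tends to zero as $H^{-1/2}$.

\subsection{Feasible transfer}

A small Lagrangian loss does not make a policy safe, even at the optimal multiplier~\cite{calvo}. Consider one state, two actions with $(f_0,f_1)=(1,0)$ and $(0,1)$, and $\tau_1=H/2$. Let the source task equal the target, let the values be exact, and take $\tilde\lambda=\lambda^*=1$. The right side of \eqref{e:old} is zero, yet always playing the first action is greedy and has utility zero.

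We therefore compare all $m+1$ returns separately. A \emph{committed} policy observes $s_0$, draws a pair $(i,o)$ from a distribution that may depend on $s_0$, executes $o$, and then follows $\pi_i$ forever. Let $\mathcal K$ be the set of vectors $V^\pi(\mu)$ of committed policies. This set is convex and compact, and it contains the values of all the source mixtures considered in~\cite{feng}. Put
\[
\lib=\max\{y_0:\ y\in\mathcal K,\ y_k\ge\tau_k\text{ for all }k\ge1\}.
\]
An agent with memory can match any point of $\mathcal K$ to within $2\epsilon$, by committing on the basis of the estimates. It must then carry its initial draw through the episode, and it has no guarantee like \eqref{e:gap} at later states. Our question is how well a memoryless policy can do.

\begin{assumption}[Slater margin]\label{a:slater}
There are $\sigma>0$ and $\bar y\in\mathcal K$ with $\bar y_k\ge\tau_k+\sigma$ for all $k\ge1$.
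\end{assumption}

Write $V^\theta=V^{\pi_{\theta,b}}(\mu)$. For $\delta\in(0,1)$, set
\begin{equation}\label{e:err}
\Lambda=\log\frac{2N}{\delta}+2m\log\frac{4mH^2}{\epsilon},\qquad
\err=\epsilon\big(6+10\sqrt{H\Lambda}+4\Lambda\big).
\end{equation}

\begin{proposition}\label{p:safe}
With probability at least $1-\delta$, the schedule satisfies
\begin{equation}\label{e:uniform}
\Gamma_0(\theta,\mu)\le\err\qquad\text{for all }\theta\in\Theta .
\end{equation}
For every such schedule, the following hold.
\begin{enumerate}
\item[(i)] For each $y\in\mathcal K$ there is $\theta\in\Theta$ with $V^\theta_k\ge y_k-\err$ for all $k=0,\dots,m$.
\item[(ii)] If Assumption~\ref{a:slater} holds with $\sigma\ge\err$, there is $\theta\in\Theta$ such that $\pi_{\theta,b}$ satisfies every constraint in \eqref{e:cmdp} and
\[
V_0^\theta\ge\lib-(1+H/\sigma)\,\err .
\]
\item[(iii)] If in addition the sources are solved, then this feasible policy satisfies
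\begin{equation}\label{e:primal}
V_0^{\pi^*}(\mu)-V_0^\theta\le\min_i\big\{(2+\|\lambda^i\|_1+H/\sigma)D_i\big\}+(1+H/\sigma)\,\err,
\end{equation}
where $D_i=H\phi_{\max}\max_{0\le k\le m}\|w_k-w_k^i\|$.
\end{enumerate}
For finite $\mathcal A$, statements \eqref{e:uniform} and (i)--(iii) also hold, with $(2H+1)\epsilon$ in place of $\err$, for the stationary rule $a_t\in\argmax_a\max_i(\theta+\zeta_t)^\top\tilde Q^i(s_t,a)$.
\end{proposition}

Feasibility here holds for one schedule and one multiplier, with no averaging over policies. The ratio $H/\sigma$ is the reciprocal of the safety margin per step. The bound \eqref{e:primal} does not involve $\lambda^*$, because the multiplier is chosen from the returns of the policy that is actually executed. The last sentence of the proposition shows that the original rule of~\cite{feng} also becomes feasible once it is dithered and given such a multiplier. That rule does not need to execute the source policies.

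\subsection{Dual estimation by bisection}

Let $m=1$, as in~\cite{feng}, and write $\theta=(1-\beta,\beta)$. The utility $C(\beta)=V_1^\theta$ need not be monotone in $\beta$, since GPI does not maximize the Lagrangian exactly. It is continuous, which is enough for bisection. Put
\[
\eta=\err/5,\qquad J=(m+1)H^4/\epsilon,\qquad R=2+\lceil\log_2(2J/\eta)\rceil .
\]
Let $\hat C(\beta)$ be the mean discounted utility of $\lceil2H^2\eta^{-2}\log(2R/\delta)\rceil$ fresh roll-outs of $\pi_{\theta,b}$ from $\mu$, each of length $\lceil H\log(2H/\eta)\rceil$.

\begin{algorithm}[h]
\caption{Multiplier search for a fixed schedule}\label{alg}
\begin{algorithmic}[1]
\STATE If $\hat C(0)\ge\tau_1+\eta$, return $\beta=0$. Otherwise set $\beta_-=0$ and $\beta_+=1$.
\LOOP
\STATE Set $\beta=(\beta_-+\beta_+)/2$ and compute $\hat C(\beta)$.
\STATE If $\hat C(\beta)<\tau_1+\eta$, set $\beta_-=\beta$; else if $\hat C(\beta)>\tau_1+4\eta$, set $\beta_+=\beta$; else return $\beta$.
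\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:alg}
Let $m=1$, let the schedule satisfy \eqref{e:uniform}, and let Assumption~\ref{a:slater} hold with $\sigma\ge2\err$. With probability at least $1-\delta$, Algorithm~\ref{alg} stops after at most $R$ estimates and returns a feasible policy with $V_0^\theta\ge\lib-(1+2H/\sigma)\err$. Each estimate uses at most $\lceil H\log(2R/\delta)/(2\epsilon^2)\rceil$ roll-outs.
\end{proposition}

\mypara{Practical use.} The number of roll-outs does not depend on the numbers of states, actions or features. Only the features along each trajectory are needed, so the roll-outs can be collected in any task with the same dynamics. The intermediate policies need not be feasible. Unlike Prop.~\ref{p:gpi}, this step does require new trajectories.

\section{Related work}

\mypara{Transfer in RL.} The GPI bound $2\epsilon H$ is due to Barreto et al.~\cite{barreto17,barreto18}, and it parallels the classical bound for greedy policies~\cite{singhyee}. Executing the action of the source with the highest value is known as policy switching~\cite{chang} or max-following. Hussing et al.~\cite{hussing} learn such policies with a regression oracle, which is a weaker requirement than uniform accuracy. Their comparison with the best source also multiplies the per-state tolerance by the horizon. We know of no earlier bound for a memoryless GPI rule that is sublinear in $H$.

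\mypara{Safety in RL.} Primal-dual methods with approximate best responses usually return a mixture of policies, one of which is drawn for each episode~\cite{le,miryoosefi}. Calvo-Fullana et al.~\cite{calvo} show that Lagrangian maximizers can be infeasible, and add evolving multipliers to the state. Ying et al.~\cite{ying} use bisection on the convex dual of an entropy-regularized CMDP. Our multiplier solves a variational inequality that need not be monotone. Its existence follows by the classical argument of Hartman and Stampacchia~\cite{hs}.

\mypara{Time-varying policies and perturbations.} Scherrer and Lesner~\cite{scherrer} showed that non-stationary policies reduce the loss of approximate dynamic programming from order $\epsilon H^2$ to order $\epsilon H$. The idea of limiting switches with random-walk perturbations comes from Devroye, Lugosi and Neu~\cite{dln}, who bound the number of switches against an oblivious loss sequence. Here the scores depend on the agent's earlier actions, so switches need not be rare. We bound their net cost instead.

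\mypara{Safe transfer.} The closest work is~\cite{feng}, whose model and Lagrangian rule we build on. Gimelfarb et al.~\cite{gimelfarb} treat a risk-sensitive objective with SFs. Girstl et al.~\cite{girstl} combine successor representations with a feedback controller for the multiplier and evaluate the method empirically.

\section{Lower bounds}

We now ask whether another rule could make better use of the same estimates. The \emph{table} at a state $s$ consists of all the estimates $\tilde Q_k^i(s,o)$ and all the source action distributions $\pi_i(s)$. A memoryless policy is \emph{table-based} if it depends on the state only through the table. It may be randomized, and it may be designed with full knowledge of the CMDP. This class contains every $\pi_{\theta,b}$. Its stationary members include the rule of~\cite{feng}, also when the multiplier is recomputed from the table at each state. Some restriction of this kind is needed, since an unrestricted designer could simply solve the CMDP.

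\begin{proposition}\label{p:lower}
Let $H\ge12$, $0<\epsilon\le1/H$, $N\ge2$ and $m\ge1$. Each statement below holds on some finite instance satisfying Assumption~\ref{a:eps}.
\begin{enumerate}
\item[(a)] All signals are equal, and every stationary table-based policy $\pi$ has
\[
\E_{s\sim\mu}\max_iV_0^i(s)-V_0^\pi(\mu)\ge\epsilon H/80 .
\]
\item[(b)] All signals are equal, and every table-based policy $\pi$ has
\[
\E_{s\sim\mu}\max_iV_0^i(s)-V_0^\pi(\mu)\ge\epsilon\sqrt{HB}/192,\qquad B=\min\{\lfloor\log_2N\rfloor,\lfloor H/6\rfloor\}.
\]
\item[(c)] The initial state is fixed, Assumption~\ref{a:slater} holds with $\sigma=H/4$, and every feasible table-based policy $\pi$ has
\[
\lib-V_0^\pi(\mu)\ge\epsilon\sqrt{HB}/768,\qquad B=\min\{\lfloor(m+1)/2\rfloor,\lfloor H/6\rfloor\}.
\]
\end{enumerate}
\end{proposition}

\mypara{Is dependence on time necessary?} Yes. By (a), no stationary table-based rule has an improvement gap of smaller order than $\epsilon H$. This also covers softmax rules and offsets that are random but constant in time.

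\mypara{Are the rates optimal?} Taking the better of \eqref{e:rule} and ordinary GPI, part (b) shows that the optimal worst-case gap for a given multiplier is $\Theta(\epsilon\min\{H,\sqrt{H\log N}\})$. By (b) and (c), the optimal error in Prop.~\ref{p:safe} is $\epsilon\min\{H,\sqrt{H(m+\log N)}\}$, up to a factor $O(\sqrt{\log(mH/\epsilon)})$ for fixed $\delta$. In particular, the growth with the number of constraints is not an artifact of the proof.

\section{Conclusions and Future Work}

A precomputed schedule of offsets reduces the error of memoryless constrained GPI from linear to square-root order in the horizon, and a fixed-point multiplier makes the transferred policy feasible. Several questions remain. The upper and lower bounds for feasible transfer differ by a logarithmic factor, and the constants in \eqref{e:err} improve on the stationary rule only for long horizons. For $m\ge2$ we prove that the multiplier exists but give no efficient way to find it. The rule also needs a known bound on a uniform value error, and we have not tested it experimentally.

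\section*{Appendix: Proofs of the theoretical results}

\subsection*{A. Proof of Proposition~\ref{p:gpi}}

We need three lemmas. The first collects standard facts.

\begin{lemma}\label{l:gumbel}
Let $G,G_1,\dots,G_N$ be independent centered standard Gumbel variables.
\begin{enumerate}
\item[(i)] For $z\in\mathbb R^N$, the index $\argmax_i(z_i+G_i)$ equals $j$ with probability $e^{z_j}/\sum_ie^{z_i}$. The variable $\max_i(z_i+G_i)-\log\sum_ie^{z_i}$ has the law of $G$ and is independent of that index.
\item[(ii)] $\log\E e^{-uG}\le\pi^2u^2/12$ for $u\ge0$, and $\log\E e^{uG}\le u^2/(1-u)$ for $0\le u<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the Gumbel-max property; see~\cite{maddison}. For (ii), the Weierstrass product for the gamma function gives $\log\E e^{uG}=\sum_{n\ge1}[-\log(1-u/n)-u/n]$ for $u<1$. The $n$th term is at most $u^2/(2n^2)$ if $u\le0$, and at most $u^2/(2n^2(1-u))$ if $0\le u<1$. Finally, $\sum_n1/(2n^2)=\pi^2/12<1$.
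\end{proof}

Fix $\theta$, $\nu$ and the starting time, and shift the time index so that the start is $0$. Then $b_{-1}$ is the offset just before the start. Each $b_{t,i}$ is a finite sum $\sum_j\gamma^jG_{t-j,i}$, so Lemma~\ref{l:gumbel}(ii) gives
\begin{equation}\label{e:bmgf}
\log\E e^{-ub_{t,i}}\le\bar Hu^2\quad(u\ge0),\qquad
\log\E e^{ub_{t,i}}\le\frac{\bar Hu^2}{1-u}\quad(0\le u<1),
\end{equation}
where $\bar H=1/(1-\gamma^2)=H/(1+\gamma)$.

Write $Q_\theta^i=\theta^\top Q^i$ and $V_\theta^i=\theta^\top V^i$. Draw $s_0\sim\nu$, and let $I_{-1}$ be the first source attaining $\max_{i,o}Q_\theta^i(s_0,o)$. This index is used only in the analysis and is independent of $b$. For $t\ge0$ define
\begin{align*}
U_{t,i}&=\max_o\big\{(\theta+\zeta_t)^\top\tilde Q^i(s_t,o)-2\epsilon\ind{o\ne\star}\big\},\\
d_t&=U_{t,I_{t-1}}-U_{t,I_t}+2\epsilon\ind{I_t\ne I_{t-1}} .
\end{align*}

\begin{lemma}\label{l:switch}
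For every schedule, the improvement gap is at most $5\epsilon+\E\big[\sum_{t\ge0}\gamma^td_t\mid b\big]$.
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $b$. Given $(s_t,I_t,o_t)$, the mean of $\theta^\top f(s_t,a_t,s_{t+1})+\gamma V_\theta^{I_t}(s_{t+1})$ is $Q_\theta^{I_t}(s_t,o_t)$. Summing over $t$ as in the performance difference lemma~\cite{kakade}, the gap equals
\begin{equation}\label{e:telescope}
\E\Big[\max_{i,o}Q_\theta^i(s_0,o)-Q_\theta^{I_0}(s_0,o_0)\Big]+\sum_{t\ge1}\gamma^t\,\E\Big[V_\theta^{I_{t-1}}(s_t)-Q_\theta^{I_t}(s_t,o_t)\Big].
\end{equation}
Let $e_{t,i}=\theta^\top\tilde Q^i(s_t,\star)-V_\theta^i(s_t)\in[-\epsilon,\epsilon]$. By the choice of $\rho$, we have $0\le\zeta_t^\top\tilde Q^i(s_t,o)\le\epsilon/H$. Hence, for all $i$ and $o$,
\[
V_\theta^i(s_t)\le U_{t,i}-e_{t,i},\qquad Q_\theta^i(s_t,o)\le U_{t,i}+3\epsilon,\qquad
Q_\theta^{I_t}(s_t,o_t)\ge U_{t,I_t}-e_{t,I_t}-\epsilon/H .
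\]
The first two inequalities follow from the definition of $U_{t,i}$. For the third, note that $o_t$ attains $U_{t,I_t}$. If $o_t=\star$, the inequality follows from the definition of $e_{t,I_t}$. Otherwise $U_{t,I_t}\le Q_\theta^{I_t}(s_t,o_t)-\epsilon+\epsilon/H$, and $-\epsilon\le e_{t,I_t}$.

The first bracket in \eqref{e:telescope} is therefore at most $d_0+4\epsilon+\epsilon/H$. For $t\ge1$, the bracket is at most
\[
U_{t,I_{t-1}}-U_{t,I_t}+e_{t,I_t}-e_{t,I_{t-1}}+\epsilon/H\le d_t+\epsilon/H,
\]
because the two errors cancel when $I_t=I_{t-1}$. Summing proves the lemma.
\end{proof}

\begin{lemma}\label{l:walk}
Let $Z=(1-\gamma)\sum_{t\ge0}\gamma^t\max_ib_{t,i}$. There is a random variable $X$, depending on the schedule and the trajectory, such that
\[
\sum_{t\ge0}\gamma^td_t\le2\epsilon\big(X+(1+\gamma)Z\big),\qquad\E X\le0,\qquad\E e^{uX}\le e^{Hu^2}\quad(u\ge0).
\]
Moreover, with $g(\lambda)=3\sqrt{H\lambda}+2\lambda$ for scalar $\lambda\ge0$,
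\[
(1+\gamma)\E Z\le g(\log N),\qquad\PP\big((1+\gamma)Z>g(\lambda)\big)\le Ne^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Put $z_{t,i}=U_{t,i}/(2\epsilon)+\gamma b_{t-1,i}$. By \eqref{e:rule}, $I_t$ maximizes $z_{t,i}+G_{t,i}$. Define
\[
x_t=z_{t,I_{t-1}}-\max_i(z_{t,i}+G_{t,i})+\ind{I_t\ne I_{t-1}},\qquad X=\sum_{t\ge0}\gamma^tx_t-\gamma b_{-1,I_{-1}} .
\]
Then $d_t/(2\epsilon)=x_t+b_{t,I_t}-\gamma b_{t-1,I_{t-1}}$. All the discounted series converge absolutely, almost surely and in $L^1$, since $U_{t,i}$ and $\E|b_{t,i}|$ are uniformly bounded. Thus
\[
\frac1{2\epsilon}\sum_{t\ge0}\gamma^td_t=X+(1-\gamma^2)\sum_{t\ge0}\gamma^tb_{t,I_t}\le X+(1+\gamma)Z .
\]

Let $\mathcal F_t$ be generated by the trajectory up to $s_t$, the dithers up to $\zeta_t$, and the increments before time $t$. Both $z_t$ and $I_{t-1}$ are $\mathcal F_t$-measurable, and $G_t$ is independent of $\mathcal F_t$. Let $p_t=\PP(I_t=I_{t-1}\mid\mathcal F_t)$. By Lemma~\ref{l:gumbel}(i), conditionally on $\mathcal F_t$,
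\[
x_t=\log p_t-G'+W\le-G'+\big(W-(1-p_t)\big),
\]
where $G'$ is a centered Gumbel variable and $W$ is an independent Bernoulli variable with mean $1-p_t$. So $\E[x_t\mid\mathcal F_t]\le0$. By Lemma~\ref{l:gumbel}(ii) and Hoeffding's lemma,
\[
\log\E[e^{ux_t}\mid\mathcal F_t]\le(\pi^2/12+1/8)u^2\le u^2\qquad(u\ge0).
\]
Since $I_{-1}$ is independent of $b$, the variable $b_{-1,I_{-1}}$ has mean zero and satisfies \eqref{e:bmgf}. It is also $\mathcal F_0$-measurable. Hence $\E X\le0$, and successive conditioning with Fatou's lemma gives $\log\E e^{uX}\le(1+\gamma^2)\bar Hu^2\le Hu^2$.

For $Z$, Jensen's inequality and \eqref{e:bmgf} give $\E e^{uZ}\le N\exp(\bar Hu^2/(1-u))$ for $0<u<1$. Therefore
\[
\E Z\le\frac{\log N}{u}+\frac{\bar Hu}{1-u},\qquad\PP\Big(Z>\frac\lambda u+\frac{\bar Hu}{1-u}\Big)\le Ne^{-\lambda}.
\]
For $\lambda>0$, choosing $u/(1-u)=\sqrt{\lambda/\bar H}$ makes the threshold $\lambda+2\sqrt{\bar H\lambda}$. Multiplied by $1+\gamma$, this is at most $2\lambda+2\sqrt{2H\lambda}\le g(\lambda)$. The same choice with $\lambda=\log N$ bounds the mean; if $N=1$, let $u\to0$.
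\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gpi}]
Lemmas~\ref{l:switch} and~\ref{l:walk} bound the expected gap by $5\epsilon+2\epsilon g(\log N)=\err_0$.

For \eqref{e:new}, fix $i$ and omit the argument $(s,a)$. Optimality of $\pi_i$ gives $(\psi^{\pi^*}-\psi^{\pi_i})^\top v^i\le0$, so
\[
L_{\lambda^*}^{\pi^*}-L_{\lambda^*}^{\pi_i}=(\psi^{\pi^*}-\psi^{\pi_i})^\top v^*\le(\psi^{\pi^*}-\psi^{\pi_i})^\top(v^*-v^i)\le2H\phi_{\max}\|v^*-v^i\|.
\]
Since $|Q_k^i-\tau_k|\le H$, we have $L_{\lambda^*}^{\pi_i}-L_{\tilde\lambda}^{\pi_i}\le H\|\lambda^*-\tilde\lambda\|_1$. Finally, both policies take the action $a$ at time $0$, so
\[
L_{\tilde\lambda}^{\pi_i}-L_{\tilde\lambda}^{\pi_{\theta,b}}\le\gamma(1+\|\tilde\lambda\|_1)\,\Gamma_1\big(\theta,p(\cdot\mid s,a)\big).
\]
Add the three inequalities, apply \eqref{e:gap}, and minimize over $i$.
\end{proof}

\subsection*{B. Proof of Proposition~\ref{p:safe}}

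The multiplier will depend on the schedule, so we need a bound that holds for all multipliers at once. We first record a continuity property.

\begin{lemma}\label{l:lip}
For every schedule and every $k$, $|V_k^\theta-V_k^{\theta'}|\le J\|\theta-\theta'\|_1$, where $J=(m+1)H^4/\epsilon$. The same holds for the stationary rule in Prop.~\ref{p:safe}.
\end{lemma}

\begin{proof}
The policy depends on $\theta$ only through $\theta+\zeta_t$. The laws of $\theta+\zeta_t$ and $\theta'+\zeta_t$ are uniform on translated cubes, at total variation distance at most $\|\theta-\theta'\|_1/\rho$. The two trajectories can thus be coupled so that their signals at time $t$ differ with probability at most $(t+1)\|\theta-\theta'\|_1/\rho$. Now use $\sum_t\gamma^t(t+1)=H^2$ and $H^2/\rho=J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:safe}]
\emph{The uniform bound.} By Lemma~\ref{l:lip}, $\Gamma_0(\cdot,\mu)$ is Lipschitz in $\|\cdot\|_1$ with constant $J+2H\le3J$. Let $n=\lceil6mJ/\epsilon\rceil$, and consider the grid of points of $\Theta$ whose coordinates are multiples of $1/n$. Rounding $\theta_1,\dots,\theta_m$ down and adjusting $\theta_0$ moves any $\theta$ to the grid by at most $2m/n$. This changes the gap by at most $\epsilon$. The grid has $M\le(n+1)^m\le(4mH^2/\epsilon)^{2m}$ points.

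At each grid point, Lemma~\ref{l:walk} and Jensen's inequality give $\E e^{u\E[X\mid b]}\le e^{Hu^2}$. Hence $\PP(\E[X\mid b]>2\sqrt{H\Lambda})\le e^{-\Lambda}$. The variable $Z$ depends only on $b$ and is the same at all grid points. Outside an event of probability $(M+N)e^{-\Lambda}\le\delta$, Lemmas~\ref{l:switch} and~\ref{l:walk} therefore bound the gap at every grid point by
\[
5\epsilon+2\epsilon\big(2\sqrt{H\Lambda}+g(\Lambda)\big)=\err-\epsilon .
\]
This proves \eqref{e:uniform}.

\emph{Part (i).} By the definition of $\mathcal K$, every $y\in\mathcal K$ satisfies $\theta^\top y\le\E_{s\sim\mu}\max_{i,o}Q_\theta^i(s,o)$. Thus
\begin{equation}\label{e:support}
\theta^\top(V^\theta-y)\ge-\err\qquad\text{for all }\theta\in\Theta,\ y\in\mathcal K .
\end{equation}
Fix $y$, and map $\theta$ to the Euclidean projection of $\theta-(V^\theta-y)$ onto $\Theta$. This map is continuous by Lemma~\ref{l:lip}, so it has a fixed point $\theta$ by Brouwer's theorem. The optimality condition for the projection gives $(\theta'-\theta)^\top(V^\theta-y)\ge0$ for all $\theta'\in\Theta$. Taking $\theta'$ to be the $k$th vertex yields $V_k^\theta-y_k\ge\theta^\top(V^\theta-y)\ge-\err$.

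\emph{Part (ii).} Mix a vector attaining $\lib$ with $\bar y$, giving $\bar y$ the weight $\err/\sigma$. The result $y\in\mathcal K$ has $y_k\ge\tau_k+\err$ for $k\ge1$, and $y_0\ge\lib-H\err/\sigma$. Apply (i).

\emph{Part (iii).} Fix $i$, and let $W_k^\pi$ be the returns of $\pi$ from $\mu$ on source task $i$. For all $\pi$ and $k$, $|W_k^\pi-V_k^\pi(\mu)|\le D_i$. Since source $i$ is solved and $\pi^*$ is feasible for the target,
\[
W_0^{\pi_i}\ge W_0^{\pi^*}+\sum_{k\ge1}\lambda_k^i(W_k^{\pi^*}-\tau_k)\ge W_0^{\pi^*}-\|\lambda^i\|_1D_i .
\]
So $V_0^i(\mu)\ge V_0^{\pi^*}(\mu)-(2+\|\lambda^i\|_1)D_i$. Also $V_k^i(\mu)\ge\tau_k-D_i$ for $k\ge1$. Mixing $V^i(\mu)$ with $\bar y$, with weight $D_i/(D_i+\sigma)$ on $\bar y$, restores feasibility and costs at most $HD_i/\sigma$ in reward. Hence $V_0^{\pi^*}(\mu)-\lib\le(2+\|\lambda^i\|_1+H/\sigma)D_i$, and (ii) gives \eqref{e:primal}.

\emph{The stationary rule.} Its selected pair satisfies $Q_\theta^{I_t}(s_t,a_t)\ge\max_{i,a}Q_\theta^i(s_t,a)-2\epsilon-\epsilon/H$, and this maximum is at least $V_\theta^j(s_t)$ for every $j$. Each bracket in \eqref{e:telescope} is thus at most $2\epsilon+\epsilon/H$, so the gap is at most $(2H+1)\epsilon$. Parts (i)--(iii) used only the gap bound and Lemma~\ref{l:lip}.
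\end{proof}

\subsection*{C. Proof of Proposition~\ref{p:alg}}

\begin{proof}
Truncating the roll-outs changes their mean by at most $\eta/2$. By Hoeffding's inequality, conditionally on the past, each estimate differs from its mean by more than $\eta/2$ with probability at most $\delta/R$. So with probability at least $1-\delta$, every estimate made among the first $R$ is within $\eta$ of its true value. Assume this event.

By \eqref{e:support} with $y=\bar y$, we have $C(1)\ge\tau_1+\sigma-\err>\tau_1+3\eta$. The loop therefore maintains $C(\beta_-)<\tau_1+2\eta$ and $C(\beta_+)>\tau_1+3\eta$. The function $C$ is $2J$-Lipschitz, so after $j$ halvings we must have $2J\,2^{-j}>\eta$. Hence the algorithm stops within $R$ estimates.

The output satisfies $\beta<1$ and $C(\beta)\ge\tau_1$. Moreover, either $\beta=0$ or $C(\beta)\le\tau_1+5\eta=\tau_1+\err$. As in part (ii) above, choose $y\in\mathcal K$ with $y_1\ge\tau_1+2\err$ and $y_0\ge\lib-2H\err/\sigma$. Then \eqref{e:support} gives
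\[
(1-\beta)(y_0-V_0^\theta)\le\err-\beta\big(y_1-C(\beta)\big)\le(1-\beta)\err,
\]
which is the reward bound. The roll-out count follows from $\eta\ge2\epsilon\sqrt H$.
\end{proof}

\subsection*{D. Proof of Proposition~\ref{p:lower}}

In each instance we take $\phi=(f_0,\dots,f_m)$, and repeat sources if necessary to reach $N$. The sources are deterministic, and the estimate for $\star$ is the estimate for the source's own action.

\begin{proof}[Proof of (a)]
Let $h=\epsilon/5$ and $n=\lfloor\gamma H/4\rfloor\ge H/8$. A state $(u,a^-)$ holds a position $u\in\{-n,\dots,n\}$ and the previous action. An action $a\in\{\pm1\}$ leads to $(u',a)$, where $u'$ is $u-a$ clipped to $[-n,n]$. Every signal equals
\[
\tfrac12+h\,a(u-\gamma u')-5h\ind{a\ne a^-}.
\]
This lies in $[0,1]$, because $|u-\gamma u'|\le5/4$. The initial state is $(n,1)$ or $(-n,-1)$ with equal probability. The sources are the two constant policies. From either initial state, the source that repeats $a^-$ has value $H/2+hn$, by telescoping. Let $\tilde Q_k^i=Q_k^i+\epsilon\ind{a\ne a^-}$. This does not depend on $a^-$, so a stationary table-based policy depends on $u$ alone.

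Fix such a policy, and define the discounted numbers of moves and switches,
\[
M=\sum_{t\ge0}\gamma^t\PP(u_{t+1}\ne u_t),\qquad S=\sum_{t\ge0}\gamma^t\PP(a_t\ne a_{t-1}).
\]
We have $a(u-\gamma u')=(1-\gamma)au+\gamma\ind{u'\ne u}$. Also $au\le n$ always, and $au=-n$ when $u'=u$. The shortfall $\Delta=H/2+hn-V_0^\pi(\mu)$ thus satisfies
\begin{equation}\label{e:stat}
\Delta/h\ge\frac{2n}{H}(H-M)-\gamma M+5S\ge2n-\tfrac32\gamma M+5S .
\end{equation}

Let $\chi(u)$ be a most likely action at $u$. Define $\Psi$ by $\Psi(u+1)-\Psi(u)=(\chi(u)+\chi(u+1))/2$ and $\min\Psi=0$. Since $\Psi$ is $1$-Lipschitz, $\Psi(n)+\Psi(-n)\le2n$. At every step,
\[
\ind{u_{t+1}\ne u_t}\le\Psi(u_t)-\Psi(u_{t+1})+\ind{a_t\ne\chi(u_t)}+\ind{a_t\ne\chi(u_{t+1})}.
\]
Indeed, on a move $\Psi(u_t)-\Psi(u_{t+1})=a_t(\chi(u_t)+\chi(u_{t+1}))/2$, which gives equality. Without a move the inequality is trivial.

The discounted sum of the $\Psi$ differences is at most $\Psi(u_0)$, whose mean is at most $n$. Given $u_t$, the action $a_t$ is independent of $a_{t-1}$. It follows that $\PP(a_t\ne\chi(u_t))\le\PP(a_t\ne a_{t-1})$ and $\PP(a_t\ne\chi(u_{t+1}))\le2\PP(a_{t+1}\ne a_t)$. Hence $M\le n+S+2S/\gamma$, and so $\gamma M\le n+3S$. Substituting in \eqref{e:stat} gives $\Delta\ge hn/2\ge\epsilon H/80$.
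\end{proof}

Parts (b) and (c) use a common building block. Let $\ell\ge2$ and $n=\lfloor\sqrt\ell\rfloor$. A \emph{label} $u$ lies in $\mathcal U=\{\pm\frac12,\pm\frac32,\dots,\pm(n-\frac12)\}$. At each of $\ell$ steps there is a \emph{reading} $\hat u_t=u\pm\frac12$, with an independent fair sign. The action $a_t\in\{\pm1\}$ incurs the loss
\begin{equation}\label{e:loss}
\frac{\max\{-a_tu,0\}}{\ell}+\ind{t>1,\ a_t\ne a_{t-1}},\qquad t=1,\dots,\ell .
\end{equation}

\begin{lemma}\label{l:block}
Let $u$ be uniform on $\mathcal U$. Suppose that $a_t=1$ with probability $g_t(\hat u_t)$, with independent randomization at each step, for arbitrary functions $g_t$. Then the expected total loss is at least $\sqrt\ell/16$.
\end{lemma}

\begin{proof}
Given $u$, the actions are independent, and $a_t=1$ with probability $q_t(u)=\frac12\big(g_t(u-\frac12)+g_t(u+\frac12)\big)$. Note that $|q_t(u+1)-q_t(u)|\le\frac12$. So each step is of one of two types.

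In the first type, $q_t>\frac34$ on all of $\mathcal U$, or $q_t<\frac14$ on all of $\mathcal U$. The first term of \eqref{e:loss} then has mean at least $\frac34\cdot\frac1{2n}\cdot\frac{n^2}{2\ell}=\frac{3n}{16\ell}$.

In the second type, $q_t(u)\in[\frac14,\frac34]$ for some $u$. Then $a_t$ differs from the action at a neighboring step with probability at least $\frac1{2n}\cdot\frac14$. A pair of neighboring steps is counted at most twice, so each step of this type contributes at least $\frac1{16n}$ through the second term.

Since $\sqrt\ell/2\le n\le\sqrt\ell$, both contributions are at least $1/(16\sqrt\ell)$. Sum over the $\ell$ steps.
\end{proof}

Given $1\le B\le H/6$, arrange $B$ consecutive blocks. Each has an \emph{opening} step followed by $\ell=\lfloor H/(2B)\rfloor-1$ \emph{scored} steps. Then $\ell\ge\max\{2,H/(4B)\}$. All blocks end by time $H/2$, so $\gamma^t\ge1-t/H\ge\frac12$ throughout them. Let $h=\epsilon/3$. At a scored step, every signal equals $\frac12$ minus $h$ times the loss \eqref{e:loss} for that block's label. At other steps the signals equal $\frac12$, unless stated otherwise. The state holds the time and the labels specified below, and at scored steps also the reading and the previous action. An absorbing state follows the last block.

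At a scored step, define $\tilde Q^i$ as the value obtained by deleting the switching losses of the current block and replacing its label by the current reading. At other steps let $\tilde Q^i=Q^i$. The sources below are constant within each block, so at most two switching losses are deleted. Replacing the label changes at most $\ell$ signals, each by at most $h/(2\ell)$. The error is thus at most $2h+h/2\le\epsilon$, and Assumption~\ref{a:eps} holds.

\begin{proof}[Proof of (b)]
The initial state contains independent uniform labels $u_1,\dots,u_B$, which remain in the state. There is a source for each $j\in\{\pm1\}^B$, and it plays $j_l$ throughout block $l$. The source with $j_l=\operatorname{sign}u_l$ for all $l$ has no loss, so $\max_iV_0^i(s_0)=H/2$.

At a scored step of block $l$, the table depends only on the time, the reading and $u_{l+1},\dots,u_B$. Conditionally on these later labels, Lemma~\ref{l:block} applies to block $l$. Every table-based policy therefore loses at least
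\[
B\cdot\frac h2\cdot\frac{\sqrt\ell}{16}\ge\frac{\epsilon\sqrt{HB}}{192}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
The sources are the two constant policies. At an opening step the state is just the time. The opening action $a$ of block $l$ sets the sign of that block's label, whose magnitude is uniform. It also adds $a/4$ to signal $2l-2$ and subtracts $a/4$ from signal $2l-1$ at that step. These indices exist because $2B-1\le m$. Neither source incurs any loss \eqref{e:loss}, so their equal mixture has all returns equal to $H/2$.

Fix a table-based policy $\pi$. Let $\Delta_k=H/2-V_k^\pi(\mu)$, and let $F\ge0$ be its expected discounted loss at the scored steps, including the factor $h$. If block $l$ opens at time $t_l$, then
\[
\Delta_{2l-2}=F-\gamma^{t_l}\E a_{t_l}/4,\qquad\Delta_{2l-1}=F+\gamma^{t_l}\E a_{t_l}/4 .
\]
We claim that
\begin{equation}\label{e:claim}
\Delta_0+\Delta_1\ge0,\qquad\max_k\Delta_k\ge D:=\epsilon\sqrt{HB}/384 .
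\end{equation}
The first inequality is immediate. If $|\E a_{t_l}|>\frac12$ for some $l$, then $\max_k\Delta_k\ge\frac1{16}\ge D$, since $\epsilon\le1/H$. Otherwise, in each block every label has at least half of its uniform probability. At scored steps the table depends only on the time and the reading, and losses are nonnegative. Lemma~\ref{l:block} then gives $F\ge\frac12\cdot B\cdot\frac h2\cdot\frac{\sqrt\ell}{16}\ge D$. This proves \eqref{e:claim}.

Now add a third action. At the initial state it exits, giving reward $0$ and utilities $\frac34$ at that step and forever after, with exact estimates. At all other states it is a copy of the action $+1$. Set $\tau_k=H/2$ for $k\ge1$. Exiting gives the margin $\sigma=H/4$, and the equal mixture of the sources gives $\lib\ge H/2$.

Suppose that a feasible table-based policy exits with probability $q$. If $q=1$, its reward is $0$ and we are done. Otherwise, let $\Delta_k$ be its shortfalls conditional on not exiting; these satisfy \eqref{e:claim}. Feasibility means $(1-q)\Delta_k\le qH/4$ for all $k\ge1$. The reward falls short of $H/2$ by
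\[
qH/2+(1-q)\Delta_0\ \ge\ qH/2-(1-q)\Delta_1\ \ge\ qH/4 .
\]
This shortfall is thus at least $(1-q)\Delta_k$ for every $k\ge1$, and it is also at least $(1-q)\Delta_0$. By \eqref{e:claim}, it is at least $\max\{qH/4,(1-q)D\}\ge D/2=\epsilon\sqrt{HB}/768$.
\end{proof}

\end{document}
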